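# Traffic Equilibria Computed via Single-Commodity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "demand-equilibrium problem" of Hall and Peterson concerns $r$ commodities that share $n$ links. Each commodity has its own feasible paths and travel-demand curve. Each link cost is a nonnegative nondecreasing function of the link's total flow, possibly with jumps and a finite capacity. We show that this problem can be solved approximately by solving $O(\ell^9/\varepsilon)$ piecewise-linear "single-commodity problems" for each commodity. Here $\ell=\ln(nrU/(\varepsilon\delta))$, where $U$ bounds the demands and the costs of some feasible flow, which is assumed to exist. No continuity or growth condition is needed.

The accuracy is guaranteed for every commodity and on every link. Each commodity responds exactly to costs within a factor $1+\varepsilon$ of a common cost vector. Each link lies on its cost curve up to a relative error $\varepsilon$ in flow and absolute errors $\delta$ in flow and cost.

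The number of single-commodity problems is optimal, apart from logarithmic factors, among "link-local" methods. When all paths are feasible, the demand curves are integer staircases, and all parameters are polynomially bounded, the running time is $1/\varepsilon$ times an almost linear function of the size of the origin-link formulation. As a special case, concurrent and maximum multicommodity flows can be approximated with $r/\varepsilon$ minimum-cost flow computations, up to logarithmic factors. For these two problems this answers a question of Chen, Graur and Sidford.

TABLE OF CONTENTS

1. Introduction
2. The Model
3. The Key Inequality
4. A Decomposition Principle
5. Reduction of the Cost Curves
6. Convergence Theory
7. The Main Theorem
8. A Lower Bound
9. Computational Considerations

**1. Introduction.** Hall and Peterson [14] extended the theory of single-commodity "monotone networks" [18] to multicommodity roadway networks. They proved that a feasible network has an equilibrium even when paths are preselected, demands are elastic and link costs jump, provided the jumps are filled in to form complete curves. They left computation less settled. They expected the usual assignment heuristics to suffer from the jumps, and they recommended decomposition for large sparse networks. They also observed that their stopping criterion controls two objective values rather than the flows and costs that a planner wants.

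We ask how much harder their problem is than its single-commodity counterpart, when the equilibrium conditions must hold approximately on each link and for each commodity. An objective value with relative error $\varepsilon$ does not meet this requirement. It permits a small commodity to be badly misrouted, or a minor link to be badly mispriced. Theorem 5 shows that the requirement can nevertheless be met with $1/\varepsilon$ single-commodity problems per commodity, up to logarithmic factors. The bound does not depend on the number of paths or on the steepness of the curves.

Treating commodities or origins one at a time is a classical idea [8,2], as is the use of the Frank-Wolfe method [17]. These methods were designed for continuous costs. Operator splitting converges asymptotically for general monotone curves [4]. The adaptive sampling bounds of Fischer, Räcke and Vöcking [13] depend on the elasticity of the costs. For affine costs with capacities, Cui, Li and Miao [7] give an exact strongly polynomial algorithm. However, Ding, Kyng and Zhang [11] show that even two commodities are as hard as general linear programming at high accuracy, so almost linear time at high accuracy is not presently to be expected. For explicitly listed nonnegative matrices there are fast parallel algorithms for fair packing [9], and the dependence $1/\varepsilon$ has been attained for packing and covering linear programs [10]. These algorithms approximate objective values, and applying them to path flows requires a list of the paths.

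The closest work is that of Chen, Graur and Sidford [6]. Improving on the $\varepsilon^{-2}$ dependence of Radzik [19], they approximately minimize the maximum congestion, plus convex costs private to each commodity, with $rn^{o(1)}/\varepsilon$ single-commodity convex flow computations. They ask whether $n^{o(1)}$ can be replaced by logarithmic factors. Our theorem has only logarithmic overhead. It also permits an arbitrary monotone curve on every shared link, and it gives the equilibrium conditions individually.

We borrow the two-level plan of [6]. An outer primal-dual iteration uses an entropy weighted by the current prices, a device that descends from Sherman [20]. An inner iteration solves problems with softened capacities to high accuracy, one commodity at a time. The extrapolation in our outer iteration follows [5,15]. The comparison argument in section 3 is related to the analysis of greedy load balancing [1], and piecewise-linear interpolation is a standard tool [16].

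Three ingredients take us beyond [6]. The first is an inequality (Theorem 1) that makes the inner iteration converge at a rate *polynomial* in the degree of the softening and the weakness of the entropy. The second is a splitting of an arbitrary cost curve into logarithmically many pieces, each with a known flow scale. The third is the geometric convergence of the iterates themselves to a perturbed equilibrium, which yields the guarantee on every link.

**2. The Model.** The real links are numbered $k=1,\dots,n$, and the commodities $i=1,\dots,r$. Link $k$ has a nondecreasing cost function $c_k:[0,\infty)\to[0,\infty]$, and we put $c_k(t)=c_k(0)$ for $t<0$. The value $\infty$ expresses a capacity. Commodity $i$ places a flow $z_{ik}$ on link $k$, so the total flow is

$$x_k=\sum_i z_{ik}.$$

Everything peculiar to commodity $i$ is described by a closed proper convex function $f_i\ge0$ of its link-flow vector $z_i$. We call $z_i$ a "best response" to a cost vector $y$ if it minimizes $f_i(\cdot)+\langle y,\cdot\rangle$.

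To recover the model of [14], let $\gamma_i$ be the demand relation of commodity $i$. Thus input flow $d$ is compatible with travel cost $\lambda$ when $-\lambda\in\gamma_i(d)$. Choose $\alpha_i$ with $0\in\gamma_i(\alpha_i)$, and let $g_i(d)=\int_{\alpha_i}^d\gamma_i\ge0$. Define $f_i(z_i)$ as the least $g_i(d)$ over all flows on feasible paths that generate $z_i$ and have a total $d\le\alpha_i$. It is $\infty$ if there is no such flow.

Suppose that $y>0$ and that $\lambda$ is the cost of a cheapest feasible path. A best response then uses only cheapest feasible paths, and its input flow minimizes $g_i(d)+\lambda d$. This function increases beyond $\alpha_i$, so $-\lambda\in\gamma_i(d)$. These are exactly the conditions that [14] imposes on commodity $i$. Fixed demands are included.

Our only further hypothesis is a quantitative form of feasibility.

**(H)** A number $U\ge2$ is given such that every $f_i$ has its domain in $[0,U]^n$, and some flow $z^\circ$, with totals $x^\circ$, satisfies $f_i(z_i^\circ)\le U$ and $c_k(x_k^\circ)\le U$ for all $i$ and $k$.

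Such a $U$ exists for each feasible network of [14]. The flow $z^\circ$ need not be known.

**2.1. Approximate equilibria.** Let $0<\varepsilon,\delta\le1/2$. A flow $z$ and a cost vector $y>0$ form an "$(\varepsilon,\delta)$-equilibrium" if

**(I)** every $z_i$ is a best response to some $y^i$ with $y\le y^i\le(1+\varepsilon)y$;

**(II)** every link satisfies $\;c_k\big((1-\varepsilon)x_k-\delta\big)\le y_k\le c_k(x_k)+\delta$.

By (I), each used path has a $y$-cost at most $1+\varepsilon$ times that of the commodity's cheapest feasible path, however little flow it carries. By (II), the point $(x_k,y_k)$ is near the complete curve obtained by filling in the jumps of $c_k$. In particular, a capacity $u_k$ is respected in the sense that $(1-\varepsilon)x_k-\delta\le u_k$.

These conditions bound the error in each equilibrium relation. They do not bound the distance to an exact equilibrium.

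**2.2. Single-commodity problems.** Put

$$\Lambda=\frac{nrU}{\varepsilon\delta},\qquad \ell=\ln\Lambda .$$

A quantity is "moderate" if it is at most $\Lambda^{O(1)}$. All implied constants are absolute.

A "call" to commodity $i$ returns a minimizer of

$$f_i(z_i)+\sum_k\chi_k(z_{ik}),$$

where we supply finite convex piecewise-linear functions $\chi_k$ with $O(\ell)$ pieces each. This is the equilibrium problem of commodity $i$ alone, with staircase link costs that may be negative. When all paths are feasible, it can be formulated as a monotone network problem (section 9). Outside the calls we count operations on real numbers, including $\exp$ and $\ln$.

**3. The Key Inequality.** Fix $0<\sigma\le1$ and put $\eta=1/\ln(2U/\sigma)\le1$. Define

$$\kappa(a,b)=a\ln(a/b)-a+b,\qquad \psi(a)=a+\eta\,\kappa(a,\sigma).$$

On $[\sigma,2U]$ we have $1\le\psi'\le2$ and $a\le\psi(a)\le2a$. Taylor's formula and the Cauchy-Schwarz inequality give

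$$\kappa(a,b)\ge\frac{(a-b)^2}{2\max(a,b)},\qquad \sum_i\kappa(u_i,\xi_i)\ge\frac{\|u-\xi\|_1^2}{2\sum_i\max(u_i,\xi_i)}.\tag{1}$$

This section concerns one link, carrying commodity flows $\xi\in[\sigma,2U]^r$. Its total flow and its "inflated flow" are

$$x(\xi)=\sum_i\xi_i,\qquad X(\xi)=\sum_i\psi(\xi_i),$$

so that $x\le X\le2x$.

Let $p\ge4$. A function $G$ on $[0,\infty)$ has "order $p$" if $G(0)=0$, the derivative $G'$ is continuous, positive and nondecreasing, and $G'(t)/t^p$ is nonincreasing. Sums of such functions have order $p$. Bernoulli's inequality gives

$$G'(s)\ge\tfrac12G'(t)\quad\text{when}\quad s\ge\Big(1-\frac1{2p}\Big)t.\tag{2}$$

For a differentiable function $S$, write $D_S(u,\xi)=S(u)-S(\xi)-\langle\nabla S(\xi),u-\xi\rangle$. Given $G$ of order $p$, put

$$\Phi(\xi)=G(x(\xi))+G(X(\xi)).$$

Since $G$ is convex and $D_\psi=\eta\kappa$,

$$D_\Phi(u,\xi)\ge D_{G\circ X}(u,\xi)\ge\eta\,G'(X(\xi))\sum_i\kappa(u_i,\xi_i).\tag{3}$$

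Finally, set

$$\theta=\frac{\eta}{384p},\qquad \beta=\frac{\eta^2}{50000p}.$$

The next theorem limits the extent to which earlier commodities can spoil the opportunities of later ones. Its constants do not otherwise depend on $r$.

**Theorem 1.** *Let $\xi,\xi',u\in[\sigma,2U]^r$ with $\xi'\ge(1-\theta)\xi$. Put $d=u-\xi$,*

$$\xi^{(i)}=(\xi'_1,\dots,\xi'_i,\xi_{i+1},\dots,\xi_r),\qquad M=\sum_{i=1}^rD_\Phi(\xi^{(i-1)},\xi^{(i)}).$$

*If $\mathbf 1_i$ denotes the $i$'th unit vector, then*

$$\sum_i\big[\Phi(\xi^{(i-1)}+\beta d_i\mathbf 1_i)-\Phi(\xi^{(i-1)})\big]\le\beta\big[\Phi(u)-\Phi(\xi)\big]+\frac\beta2D_\Phi(\xi,u)+\frac M\theta .$$

*Proof.* Let $E$ be the left-hand side minus $\beta[\Phi(u)-\Phi(\xi)]$. Write $x=x(\xi)$, $X=X(\xi)$, $X^{(i)}=X(\xi^{(i)})$, and

$$w=G'(X),\qquad T=\max_{0\le i\le r}X^{(i)},\qquad V=\|\xi'-\xi\|_1,\qquad W=\|d\|_1.$$

Also put $h_i=\psi(\xi_i+\beta d_i)-\psi(\xi_i)$.

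We first show that

$$M\ge\frac{\eta\,G'(T)}{16T}\min\Big(V,\frac T{4p}\Big)^2.\tag{4}$$

Since $\sum_i\max(\xi_i,\xi_i')\le2T$, relations (1) and (3) give, for each nonempty index set $I$,

$$M\ge\frac{\eta}{4T}\,\min_{i\in I}G'(X^{(i)})\Big(\sum_{i\in I}|\xi_i'-\xi_i|\Big)^2.$$

Every $X^{(i)}$ is at least $(1-2\theta)X$, so $G'(X^{(i)})\ge w/2$ by (2). If $X\ge(1-\frac1{2p})T$, then $w\ge G'(T)/2$, and taking all indices proves (4). Otherwise, choose $b$ with $X^{(b)}=T$, and let $a<b$ be the last index with $X^{(a)}<(1-\frac1{2p})T$. On $I=\{a+1,\dots,b\}$ we have $G'(X^{(i)})\ge G'(T)/2$. Moreover $\sum_I|\xi_i'-\xi_i|\ge T/(4p)$, because $\psi'\le2$. This again proves (4).

We next show that

$$E\le10\beta\,T\,G'(T).\tag{5}$$

Convexity of $\psi$ gives $h_i\le\beta\psi(u_i)$. The increments of the increasing convex function $G$ grow with their starting point and are superadditive. Hence

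$$\begin{aligned}\sum_i\big[G(X^{(i-1)}+h_i)-G(X^{(i-1)})\big]&\le G(T+\beta X(u))-G(T)\\&\le\beta G(X(u))+G\Big(\frac T{1-\beta}\Big)-G(T).\end{aligned}$$

By (2), the last difference is at most $4\beta TG'(T)$. Also $G(X)\le TG'(T)$. The sum is therefore at most $\beta[G(X(u))-G(X)]+5\beta TG'(T)$. The same argument applies to the terms involving $x$, and (5) follows.

If $V\ge T/(4p)$, then (4) and (5) give $E\le2560\beta p^2M/\eta\le M/\theta$, and we are done. Suppose from now on that $V<T/(4p)$. Since $T\le X+2V$, we then have

$$T\le2X,\qquad G'(T)\le2w,\qquad V\le X/(2p),\qquad E\le40\beta wX.$$

If $W\ge320X/\eta$, then $X(u)\ge W-x\ge X$. By (1) and (3),

$$D_\Phi(\xi,u)\ge\frac{\eta wW^2}{2(x+W)}\ge\frac{\eta wW}4\ge80wX.$$

Thus $E\le\frac\beta2D_\Phi(\xi,u)$, and we are done.

There remains the case $W<320X/\eta$. Here $\beta W\le X/(2p)$, so

$$\zeta=2(V+\beta W)/X\le2/p.$$

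In the sum being estimated, the inflated flows lie between $(1-\zeta)X$ and $(1+\zeta)X$, and the total flows lie between $(1-\zeta)x$ and $(1+\zeta)x$. On these intervals $G'$ differs from $G'(X)$ and $G'(x)$, respectively, by at most $4p\zeta w$. Since $|h_i|\le2\beta|d_i|$, the sum is at most

$$\beta G'(x)\sum_id_i+w\sum_ih_i+12p\zeta w\beta W.$$

Expanding $\psi$ about $\xi_i+\beta d_i$ gives

$$h_i\le\beta[\psi(u_i)-\psi(\xi_i)]-\beta\eta\,\kappa(u_i,\xi_i+\beta d_i),$$

while (1) gives

$$\sum_i\kappa(u_i,\xi_i+\beta d_i)\ge\frac{W^2}{4(X+W)}\ge\frac{\eta W^2}{1284X}.$$

Convexity of $G$ gives $G'(x)\sum_id_i+w(X(u)-X)\le\Phi(u)-\Phi(\xi)$. Consequently,

$$\begin{aligned}E&\le\frac wX\Big[24p\beta W(V+\beta W)-\frac{\beta\eta^2W^2}{1284}\Big]\\&\le\frac wX\Big[12pV^2+\beta W^2\Big(36p\beta-\frac{\eta^2}{1284}\Big)\Big]\le\frac{12pwV^2}X.\end{aligned}$$

By (4), $M\ge\eta wV^2/(32X)$. Hence $E\le384pM/\eta=M/\theta$. q.e.d.

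**4. A Decomposition Principle.** In this section the domains of the $f_i$ lie in $[\sigma,2U]^n$. Let each link have a function $\Phi_k$ built as above from some $G_k$ of order $p$. Given a vector $q$, we wish to minimize

$$\varphi(z)=\sum_if_i(z_i)+S(z),\qquad S(z)=\sum_k\Phi_k(z_{1k},\dots,z_{rk})-\langle q,z\rangle.\tag{6}$$

A "sweep with tolerance $\omega$" visits the commodities in order. At commodity $i$, with the others held fixed, it finds a vector $\hat z_i$ whose substitution for $z_i$ would decrease $\varphi$ by at least half the largest possible amount, less $\omega$. It then replaces $z_i$ by $(1-\theta)z_i+\theta\hat z_i$.

**Theorem 2.** *If $\varphi(z)$ is finite and a sweep with tolerance $\omega$ takes $z$ to $z'$, then*

$$\varphi(z')-\min\varphi\le\Big(1-\frac{\theta\beta}4\Big)\big(\varphi(z)-\min\varphi\big)+r\omega .$$

*Proof.* Let $u$ minimize $\varphi$, and put $g=\varphi(z)-\varphi(u)$. First-order optimality of $u$ implies that $D_S(z,u)\le g$.

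Let $z^{(i)}$ be the flow after the $i$'th visit. Let $\hat z^{(i)}$ and $\tilde z^{(i)}$ result from $z^{(i-1)}$ on replacing $z_i$ by $\hat z_i$ and by $z_i+\beta(u_i-z_i)$, respectively. Using convexity of $f_i$ and expanding $S$ about $z^{(i)}$, we obtain

$$\varphi(z^{(i)})\le(1-\theta)\varphi(z^{(i-1)})+\theta\varphi(\hat z^{(i)})-(1-\theta)D_S(z^{(i-1)},z^{(i)}).$$

The choice of $\hat z_i$ ensures that

$$\varphi(\hat z^{(i)})-\varphi(z^{(i-1)})\le\tfrac12\big[\varphi(\tilde z^{(i)})-\varphi(z^{(i-1)})\big]+\omega .$$

Sum over $i$, use convexity of the $f_i$ again, and apply Theorem 1 on each link. This is permitted because $z'\ge(1-\theta)z$. With $M=\sum_iD_S(z^{(i-1)},z^{(i)})$, the result is

$$\varphi(z')-\varphi(z)\le\frac\theta2\Big[-\beta g+\frac\beta2g+\frac M\theta\Big]-(1-\theta)M+r\omega\le-\frac{\theta\beta}4g+r\omega .$$

q.e.d.

Each visit is a single-commodity problem of the permitted kind.

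**Lemma a.** *Suppose that the partial derivatives of $S$ are bounded in absolute value by $L$, and that $L$ and $1/\omega$ are moderate. Then one call produces a suitable $\hat z_i$. This remains true if the objective of the call is perturbed by at most $\omega/4$.*

*Proof.* Adding a vector $s$ to $z_i$ changes $S$ by $\sum_k\chi_k(s_k)$. Here $\chi_k$ is convex and $L$-Lipschitz on $[\sigma-z_{ik},2U-z_{ik}]$, and $\chi_k(0)=0$. Put $\omega'=\omega/(2nL)$. Let $\hat\chi_k\ge\chi_k$ be the piecewise-linear interpolant at $0$, at the endpoints, and at those points $\pm2^j\omega'$, $j\ge0$, that lie in the interval. It is convex and has $O(\ell)$ pieces.

If $|s_k|\ge\omega'$, there is an interpolation point $t$ between $s_k/2$ and $s_k$. Then

$$\hat\chi_k(s_k/2)\le\frac{s_k}{2t}\chi_k(t)\le\tfrac12\chi_k(s_k).$$

Otherwise $\hat\chi_k(s_k/2)\le\frac12\chi_k(s_k)+L\omega'$.

Thus half of an optimal displacement decreases the interpolated objective by at least half the largest true decrease, less $\omega/2$. A minimizer of the interpolated objective does at least as well, and its true value is no larger than its interpolated value. The perturbation costs at most another $\omega/2$. q.e.d.

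**5. Reduction of the Cost Curves.** The integrals of the given costs need not have any finite order. We shall represent the costs by functions of order $O(\ell)$ that contain adjustable prices. Put

$$\varepsilon_0=\frac\varepsilon{20},\qquad\delta_0=\frac\delta5,\qquad\sigma=\frac{\delta_0}r,\qquad\bar U=\frac{2nrU^2}{\delta_0},\qquad\bar c_k=\min(c_k,\bar U).$$

Until the end of the construction, we add $\sigma$ to every $z_{ik}$ and translate the $f_i$ accordingly. Best responses are translated in the same way. Commodity flows now lie in $[\sigma,2U]$, total flows lie in $[\delta_0,2rU]$, and $1/\eta=O(\ell)$.

Call the numbers $\delta_0(1+\varepsilon_0)^j\le4rU$, $j\ge0$, "grid points". Let $[t]$ be the largest grid point not exceeding $\max(t,\delta_0)$. Define the staircase

$$\hat c_k(t)=\delta_0+\bar c_k\big((1-10\varepsilon_0)[t]-5\delta_0\big).$$

It is determined by $O(\ell/\varepsilon)$ values of $c_k$. For $0\le t\le4rU$,

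$$\bar c_k\big((1-11\varepsilon_0)t-5\delta_0\big)\le\hat c_k(t)-\delta_0\le\bar c_k\big((1-10\varepsilon_0)t-5\delta_0\big).\tag{7}$$

Regard link $k$ as a series of $J=\lceil\log_2(8rU/\delta_0)\rceil$ "pieces" $e$, with "flow scales" $v_e=\delta_0,2\delta_0,\dots,2^{J-1}\delta_0$. We write $e\in k$ for these pieces. The cost $c_e$ of piece $e$ is the staircase on the real line that starts at height $\hat c_k(0)/J$ and makes those jumps of $\hat c_k$ that occur in $[v_e,2v_e)$. Thus $\hat c_k=\sum_{e\in k}c_e$.

Let $\underline a_e$ and $a_e$ be the least and greatest values of $c_e$. Let $\Gamma_e$ be its graph with the jumps filled in. A "price vector" $\pi$ has components $\pi_e\in[\underline a_e,a_e]$.

Choose $p=O(\ell)$, $p\ge4$, so that $2^{-p/2}\le\delta_0/J$ and $2\bar U\le2^{p/2}$. Every price then satisfies $2^p\pi_e\ge a_e$ and $|\ln\pi_e|\le p$. Define

$$m_e(t)=\min\Big\{2,\max\Big\{1,\frac t{8v_e}\Big\}\Big\},\qquad\tau_e(t)=\int_0^t\frac{2^p-m_e(s)^p}{2^p-1}\,ds,$$

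$$G_e(t,\pi_e)=a_et-(a_e-\pi_e)\tau_e(t).$$

The function $\tau_e$ is concave and nondecreasing. It equals $t$ for $t\le8v_e$, and it never exceeds $\min(t,16v_e)$. The derivative of $G_e$ with respect to $t$ is

$$G_e'(t,\pi_e)=\frac{(2^p\pi_e-a_e)+(a_e-\pi_e)m_e(t)^p}{2^p-1}\ge\pi_e .$$

Hence $G_e(\cdot,\pi_e)$ has order $p$. Its derivative is $\pi_e$ up to $8v_e$, and is $a_e$ beyond $16v_e$.

Let $x_k$ and $X_k$ be the total and inflated flows on link $k$, and define

$$F(z,\pi)=\sum_if_i(z_i)+\sum_k\sum_{e\in k}G_e(x_k,\pi_e),\qquad R(z,\pi)=\sum_k\sum_{e\in k}G_e(X_k,\pi_e).$$

Both functions are convex in $z$ and affine in $\pi$. The coefficients of $\pi_e$ are, respectively,

$$A_e(z)=\tau_e(x_k),\qquad B_e(z)=\tau_e(X_k).$$

Finally, put

$$K=\frac{2^{17}}\eta,\qquad\mu=\frac{\varepsilon_0}{2Kp},\qquad\rho=1-\mu,$$

so that $1/\mu=O(\ell^2/\varepsilon)$. We can now describe the perturbed equilibrium that the algorithm approaches.

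**Theorem 3.** *There are a flow $z^*$ and a price vector $\pi^*$ such that*

$$z^*\text{ minimizes }F(\cdot,\pi^*)+\mu R(\cdot,\pi^*),\tag{8}$$

$$\big(A_e(z^*)-\mu Kv_e\ln\pi_e^*,\ \pi_e^*\big)\in\Gamma_e\quad\text{for every }e.\tag{9}$$

*If $y_k^*=\sum_{e\in k}\pi_e^*$, then*

(i) *$z_i^*$ is a best response to the costs $y_k^{*i}=y_k^*\big(1+\mu\psi'(z_{ik}^*)\big)$;*

(ii) *$\hat c_k\big((1-2\varepsilon_0)x_k^*\big)\le y_k^*\le\hat c_k\big((1+2\varepsilon_0)x_k^*\big)$.*

*Proof.* By (1) and (3), $R(\cdot,\pi)$ is strongly convex, uniformly in $\pi$. The minimizer in (8) is therefore a continuous function of the prices. For a given flow, (9) asks for the intersection of the nondecreasing curve $\Gamma_e$ with a strictly decreasing exponential curve. This intersection is unique and depends continuously on the flow. Brouwer's theorem, applied on the box of price vectors, gives $(z^*,\pi^*)$.

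Fix $e\in k$, and let $t$ be the abscissa in (9). Then $|t-\tau_e(x_k^*)|\le\varepsilon_0v_e/2$. We claim that

$$c_e\big((1-2\varepsilon_0)x_k^*\big)\le\pi_e^*\le c_e\big((1+2\varepsilon_0)x_k^*\big).$$

If $x_k^*\ge4v_e$, then $t>2v_e$ and all three numbers equal $a_e$. If $x_k^*<v_e/2$, then $t<v_e$ and all three equal $\underline a_e$. In the remaining case $|t-x_k^*|\le\varepsilon_0x_k^*$, and the claim follows from monotonicity. Summing over $e\in k$ proves (ii).

We have also seen that either $\pi_e^*=a_e$ or $X_k^*\le2x_k^*<8v_e$. In both cases

$$G_e'(x_k^*,\pi_e^*)=G_e'(X_k^*,\pi_e^*)=\pi_e^*.$$

Conclusion (i) is now the first-order condition for (8). q.e.d.

**6. Convergence Theory.** Let $z_i^0$ minimize $f_i$, which takes one call per commodity. Put $\pi_e^0=a_e$ and $b^0=0$, and write $A^t=A(z^t)$ and $B^t=B(z^t)$. Iteration $t=1,2,\dots$ has three steps.

*Step 1.* For each piece, find the unique $\pi_e^t$ with

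$$\Big(A_e^{t-1}+\rho b_e^{t-1}-Kv_e\big(\ln\pi_e^t-\rho\ln\pi_e^{t-1}\big),\ \pi_e^t\Big)\in\Gamma_e.\tag{10}$$

A binary search among the jumps of $c_e$ does this.

*Step 2.* Obtain $z^t$ by performing sweeps, starting from $z^0$, on

$$\varphi_t(z)=F(z,\pi^t)+R(z,\pi^t)-\rho\langle\nabla R(z^{t-1},\pi^{t-1}),z\rangle .$$

Gradients are taken with respect to $z$.

*Step 3.* Put $b^t=A^t-A^{t-1}-\rho(B^t-B^{t-1})$.

We need two lemmas. The first fixes the number of sweeps.

**Lemma b.** *If $0<\omega\le1$ and $1/\omega$ is moderate, then $O(\ell^6)$ sweeps in Step 2 ensure that*

$$F(z^t,\pi^t)-F(z^*,\pi^t)\le\big\langle\nabla R(z^t,\pi^t)-\rho\nabla R(z^{t-1},\pi^{t-1}),\,z^*-z^t\big\rangle+\omega.\tag{11}$$

*Proof.* The function $\varphi_t$ has the form (6), with $G_k=\sum_{e\in k}G_e(\cdot,\pi_e^t)$. On the relevant intervals we have $G_k'\le2\bar U$, $G_k''\le2p\bar U/\delta_0$ almost everywhere, and $\psi''\le1/\sigma$. Hence $S$ and $\nabla S$ have moderate Lipschitz constants. Since $z^0$ minimizes $f=\sum_if_i$, the initial error $\varphi_t(z^0)-\min\varphi_t$ is moderate.

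Now $1/(\theta\beta)=O(\ell^5)$. By Theorem 2 and Lemma a, $O(\ell^6)$ sweeps of suitably small tolerance reduce the error below any prescribed $g\le1$ with $1/g$ moderate. Compare $z^t$ with $z^t+\sqrt g\,(z^*-z^t)$. For a moderate $L$ independent of $g$, this gives

$$-g\le\sqrt g\,\big[f(z^*)-f(z^t)+\langle\nabla S(z^t),z^*-z^t\rangle\big]+Lg.$$

Take $g=\omega^2/(1+L)^2$. The bracket is then at least $-\omega$, and convexity of the differentiable part of $F$ yields (11). q.e.d.

To measure distances, let $D_\pi=D_{R(\cdot,\pi)}$ and

$$\Delta(\pi',\pi)=K\sum_ev_e\,\kappa(\pi_e',\pi_e).$$

**Lemma c.** *Let $g=s\,(A(z')-A(z))+s'(B(z')-B(z))$ with $|s|,|s'|\le1$. If $\pi,\tilde\pi,\pi'$ are price vectors and $\tilde\pi\le2\pi$, then*

$$|\langle\pi'-\tilde\pi,g\rangle|\le\tfrac18D_\pi(z',z)+\tfrac18\Delta(\pi',\tilde\pi).$$

*Proof.* Put $Q_k=\sum_i\kappa(z_{ik}',z_{ik})$. By (3),

$$D_\pi(z',z)\ge\eta\sum_k\sum_{e\in k}\pi_eQ_k.$$

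Fix $e\in k$. Let $t,t'$ be either the two total flows or the two inflated flows on link $k$. Put $T=\max(t,t')$ and $V=\sum_i|z_{ik}'-z_{ik}|$. Then $|t'-t|\le2V$, and $Q_k\ge V^2/(4T)$ by (1). Concavity of $\tau_e$ gives

$$|\tau_e(t')-\tau_e(t)|^2\le\frac{\tau_e(T)^2}{T^2}|t'-t|^2\le\frac{16v_e}T\,4V^2\le256v_eQ_k .$$

Thus $g_e^2\le1024v_eQ_k$. Also $|g_e|\le32v_e$.

Write $\kappa_e=\kappa(\pi_e',\tilde\pi_e)$. If $\pi_e'\le2\tilde\pi_e$, then (1) gives $(\pi_e'-\tilde\pi_e)^2\le8\pi_e\kappa_e$. Therefore

$$|(\pi_e'-\tilde\pi_e)g_e|\le\sqrt{8192\,\pi_eQ_kv_e\kappa_e}\le\frac\eta8\pi_eQ_k+\frac K8v_e\kappa_e .$$

If $\pi_e'>2\tilde\pi_e$, then (1) gives $\pi_e'-\tilde\pi_e\le4\kappa_e$, so the same product is at most $128v_e\kappa_e\le\frac K8v_e\kappa_e$. Summing over the pieces completes the proof. q.e.d.

The next theorem concerns the iterates themselves, with no averaging.

**Theorem 4.** *If (11) holds in every iteration, then $P_t=D_{\pi^t}(z^*,z^t)+\Delta(\pi^*,\pi^t)$ satisfies*

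$$P_t\le2\rho^tP_0+2\omega/\mu .$$

*Proof.* We first check that $\pi^t\le2\pi^{t-1}$. This is clear for a piece with $\pi_e^t=\underline a_e$. For any other piece the abscissa in (10) is positive. Since $A_e^{t-1}+\rho b_e^{t-1}\le48v_e$, it follows that

$$\ln(\pi_e^t/\pi_e^{t-1})\le48/K+\mu p\le\ln2.$$

Put $\bar\pi^t=\pi^t-\pi^*$, $A^*=A(z^*)$, $B^*=B(z^*)$, and

$$S_t=D_{\pi^{t-1}}(z^t,z^{t-1}),\qquad S_0=0,\qquad N_t=\langle\bar\pi^t,\,B^t-B^*+b^t\rangle .$$

The points (9) and (10) lie on the same nondecreasing curve. Hence

$$\langle\bar\pi^t,A^{t-1}+\rho b^{t-1}-A^*\rangle\ge K\sum_ev_e\bar\pi_e^t\Big(\mu\ln\frac{\pi_e^t}{\pi_e^*}+\rho\ln\frac{\pi_e^t}{\pi_e^{t-1}}\Big).$$

Apply the identity $(a-c)\ln(a/b)=\kappa(c,a)+\kappa(a,b)-\kappa(c,b)$ to both logarithms, and discard the nonnegative term $\mu\Delta(\pi^t,\pi^*)$. This gives

$$\langle\bar\pi^t,A^{t-1}+\rho b^{t-1}-A^*\rangle\ge\Delta(\pi^*,\pi^t)-\rho\Delta(\pi^*,\pi^{t-1})+\rho\Delta(\pi^t,\pi^{t-1}).\tag{12}$$

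By the definition of $D_\pi$, the inner product in (11) equals

$$\begin{aligned}&\rho D_{\pi^{t-1}}(z^*,z^{t-1})-D_{\pi^t}(z^*,z^t)-\rho S_t\\&\quad+\big[R(z^*,\pi^t)-R(z^t,\pi^t)\big]-\rho\big[R(z^*,\pi^{t-1})-R(z^t,\pi^{t-1})\big].\end{aligned}$$

Because $R$ is affine in the prices, the second line equals

$$-\mu\big[R(z^t,\pi^*)-R(z^*,\pi^*)\big]-\langle\bar\pi^t-\rho\bar\pi^{t-1},B^t-B^*\rangle .$$

Similarly, the left-hand side of (11) is $F(z^t,\pi^*)-F(z^*,\pi^*)+\langle\bar\pi^t,A^t-A^*\rangle$. Using (8), we conclude that

$$\begin{aligned}&\langle\bar\pi^t,A^t-A^*\rangle+\langle\bar\pi^t-\rho\bar\pi^{t-1},B^t-B^*\rangle\\&\qquad\le\rho D_{\pi^{t-1}}(z^*,z^{t-1})-D_{\pi^t}(z^*,z^t)-\rho S_t+\omega.\end{aligned}\tag{13}$$

Subtract (12) from (13), and substitute $A^t-A^{t-1}=b^t+\rho(B^t-B^{t-1})$. After rearrangement,

$$\begin{aligned}&P_t+N_t+\rho S_t+\rho\Delta(\pi^t,\pi^{t-1})\\&\qquad\le\rho(P_{t-1}+N_{t-1})+\rho\big\langle\pi^t-\pi^{t-1},\,b^{t-1}-(B^t-B^{t-1})\big\rangle+\omega .\end{aligned}$$

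Two applications of Lemma c, both with $\tilde\pi=\pi^{t-1}$, bound the last inner product by

$$\tfrac18S_{t-1}+\tfrac18S_t+\tfrac14\Delta(\pi^t,\pi^{t-1}).$$

For $t=1$ only one application is needed, since $b^0=0$. Therefore $E_t=P_t+N_t+S_t/8$ satisfies

$$E_t\le\rho E_{t-1}+\omega .$$

Two further applications, with $\tilde\pi=\pi^t$ and $\pi'=\pi^*$, give $|N_t|\le P_t/4+S_t/8$. Hence $E_t\ge\frac34P_t$ and $E_0\le\frac54P_0$, and the theorem follows. q.e.d.

**7. The Main Theorem.** It remains to make each commodity's response exact and to undo the reductions of section 5.

**Theorem 5.** *Let the $c_k$ be nonnegative and nondecreasing, let the $f_i$ be nonnegative, closed, proper and convex, and assume* (H). *For $0<\varepsilon,\delta\le1/2$, an $(\varepsilon,\delta)$-equilibrium can be computed deterministically with*

$$O(\ell^9/\varepsilon)\ \text{ calls to each commodity},\qquad\ell=\ln\frac{nrU}{\varepsilon\delta}.$$

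*The method evaluates each $c_k$ at $O(\ell/\varepsilon)$ points, and uses $O(n\ell^2)$ further operations per call.*

*Proof.* Put $\nu=\varepsilon_0\delta_0/10$ and $\iota=\nu/(4nr)$. After iteration $t$, define

$$Y_k=\sum_{e\in k}\pi_e^t,\qquad Y_k^i=Y_k\big(1+\mu\psi'(z_{ik}^t)\big).$$

The number $P_0$ is moderate. By (1) and (3), the square of each component of $z^t-z^*$ and of $\pi^t-\pi^*$ is at most a moderate multiple of $P_t$. By Theorem 4, we can therefore choose $\omega$ with $1/\omega$ moderate, and $t=O(\ell/\mu)=O(\ell^3/\varepsilon)$, so that

$$|z_{ik}^t-z_{ik}^*|,\quad|Y_k-y_k^*|,\quad|Y_k^i-y_k^{*i}|\ \le\ \iota\qquad\text{for all }i,k.\tag{14}$$

Lemma b gives the stated number of calls. Preparing a call requires evaluating $O(\ell)$ pieces at $O(\ell)$ points on each link.

We finish with a penalization as in Ekeland's principle [12]. Make one more call to each commodity, and let $z_i$ minimize

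$$f_i(\cdot)+\langle Y^i,\cdot\rangle+\nu\|\cdot-z_i^t\|_1.$$

By the sum rule for subdifferentials, $z_i$ is an exact best response to some $y^i$ with $\|y^i-Y^i\|_\infty\le\nu$. Comparing $z_i$ with $z_i^*$, and using Theorem 3(i) and (14), we find

$$\nu\|z_i-z_i^t\|_1\le\iota\|z_i-z_i^*\|_1+\nu n\iota .$$

Since $\iota\le\nu/2$, the triangle inequality gives $\|z_i-z_i^*\|_1\le4n\iota$.

Put $y_k=Y_k-3\nu$. Then

$$y_k^*-4\nu\le y_k\le y_k^*-2\nu\le y_k^i\le(1+2\mu)y_k^*+2\nu .$$

Since $y_k^*\ge\delta_0$ and $\mu\le\varepsilon_0/2$, it follows that

$$0<y\le y^i\le(1+2\varepsilon_0)y.\tag{15}$$

Now remove the translation by $\sigma$ from $z$ and the $f_i$. Condition (I) follows from (15).

The resulting totals satisfy $|x_k+\delta_0-x_k^*|\le4nr\iota\le\delta_0$, so $x_k\le x_k^*\le x_k+2\delta_0$. Theorem 3(ii) and (7) therefore give

$$\bar c_k\big((1-\varepsilon)x_k-\delta\big)\le y_k\le\delta_0+\bar c_k\big((1-8\varepsilon_0)x_k-3\delta_0\big).\tag{16}$$

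This proves the upper bound in (II). It also proves the lower bound once we know that $y_k<\bar U$, for then the truncation on the left is inactive.

Compare each best response with the flow $z^\circ$ of (H). By (15) and $f_i\ge0$,

$$\sum_ky_k\big(x_k-(1+2\varepsilon_0)x_k^\circ\big)\le rU .$$

A link with $y_k\le2U$ contributes at least $-4rU^2$. If $y_k>2U$, then (16) and $c_k(x_k^\circ)\le U$ force

$$x_k^\circ<(1-8\varepsilon_0)x_k-3\delta_0,$$

so the link contributes at least $3\delta_0y_k$. For such a link, $3\delta_0y_k\le5nrU^2$. Thus $y_k<\bar U$ on every link. q.e.d.

For the polynomial costs used in practice, the tolerance in the flows can be dispensed with.

**Corollary 5A.** *Suppose also that each $c_k$ is a polynomial of degree at most $P$, where $P\ge1$, with coefficients in $[0,U]$ and $c_k(0)\ge1/U$. Take $\varepsilon\le1/(4P)$ and $\delta=\varepsilon^2/U^2$. In the model of* [14], *at the actual costs $c_k(x_k)$ of the computed flow, every used path costs at most $(1+3\varepsilon)/(1-2P\varepsilon)$ times the cheapest feasible path of its commodity.*

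*Proof.* Conditions (I) and (II) give $y_k^i\le(1+3\varepsilon)c_k(x_k)$. If $x_k\ge\delta/\varepsilon$, then

$$y_k^i\ge c_k((1-2\varepsilon)x_k)\ge(1-2P\varepsilon)c_k(x_k).$$

Otherwise $x_k<\varepsilon/U^2$, and

$$y_k^i\ge c_k(0)\ge c_k(x_k)-PUx_k\ge(1-P\varepsilon)c_k(x_k).$$

Every path used by commodity $i$ is a cheapest feasible path for $y^i$. q.e.d.

**8. A Lower Bound.** Call a method "link-local" if it has the following two properties.

1. The sequence of commodities called is fixed without reference to the cost functions.
2. The function $\chi_k$ supplied in a call, and the flows finally reported on link $k$, depend only on $c_k$, on the flows previously returned on link $k$, and on data other than the cost functions.

The method must succeed whichever minimizers the calls return. The method of Theorem 5 is link-local, because its tolerances and iteration counts can be fixed in advance from $n,r,U,\varepsilon,\delta$. Within this class, only its logarithmic factors can be improved.

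**Theorem 6.** *Let $r$ be even and $\delta=\varepsilon\le1/16$. There is a family of instances satisfying* (H), *with $U=2$ and $n=O(r/\varepsilon)$, on which every link-local method for computing an $(\varepsilon,\delta)$-equilibrium makes at least $r/(32\varepsilon)$ calls.*

*Proof.* First let $r=2$, and put $N=\lfloor1/(16\varepsilon)\rfloor$. Take disjoint links $0,1,\dots,2N+1$. For $1\le j\le2N+1$, "stage $j$" offers a choice between links $j-1$ and $j$. It reaches and leaves them by its own connecting links, of constant cost $1$. Commodity 1 sends one unit through the odd stages in succession, and commodity 2 does the same through the even stages. Its feasible paths are precisely the combinations of choices in its own stages.

Each numbered link costs $1$ up to its capacity and $\infty$ beyond. All capacities are $1$, except that one of the two end links has capacity $0$. Both resulting instances satisfy (H).

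By (II), each numbered link carries at most $1+4\varepsilon$, and the closed link carries at most $2\varepsilon$. If link $0$ is closed, then the first $N+1$ stages put at most $N(1+4\varepsilon)+2\varepsilon<N+\frac12$ on links $0,\dots,N$. Stage $N+1$ must therefore put more than $\frac12$ on link $N+1$. If the other end is closed, it must put more than $\frac12$ on link $N$.

A call separates into independent problems for the stages, and we let it break ties separately in each stage. By induction, after $t$ calls the answers for the two instances can differ only in the first $t$ and the last $t$ stages. The reported flows on the connecting links of stage $N+1$ must differ, so at least $N+1\ge1/(16\varepsilon)$ calls are required. Taking $r/2$ disjoint copies proves the general case. q.e.d.

**9. Computational Considerations.** When all paths are feasible, the calls are classical network problems. All trips from one origin can then be treated as one commodity. We define its $f_i$ by nodal conservation, the bounds $0\le z_{ik}\le U$, and the sum of the integrals of its demand curves. We take $U$ to be at least the origin's total demand at zero cost.

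Hall and Peterson warn that nodal conservation admits extraneous circulating flows. These cannot appear in our output, because each $z_i$ is an exact best response to positive costs. For the same reason, the bounds $z_{ik}\le U$ do not alter these best responses.

We use the following result of van den Brand et al. [3]. A minimum-cost flow on a directed graph with $m$ arcs, and with polynomially bounded integer demands, costs and capacities, can be computed exactly and deterministically in time $m^{1+o(1)}$.

**Corollary 5B.** *Assume* (H). *Suppose that all paths are feasible, that there are $r$ origins, and that the demand curves are integer staircases (fixed demands included) with data bounded by $U$ and $s$ steps in all. If $U$, $1/\varepsilon$ and $1/\delta$ are polynomially bounded in $n$, then an $(\varepsilon,\delta)$-equilibrium can be computed with*

$$(rn+s)^{1+o(1)}/\varepsilon$$

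*operations and evaluations of the $c_k$.*

*Proof.* Represent each linear piece of $\chi_k$ by a parallel arc, and each step of a demand curve by a return arc. A call for an origin with $s_i$ steps becomes a linear minimum-cost flow problem with $O(n\ell+s_i)$ arcs.

We may assume that $1/\varepsilon$ and $1/\delta$ are integers. Lemma a allows the breakpoints and slopes to be rounded to a common moderate denominator. The final calls may use rounded $z^t$ and $Y^i$, because only (14) is used and it can be obtained with $\iota/2$ in place of $\iota$. After scaling, all data are polynomially bounded integers. Apply [3] to each call, and sum over the calls. q.e.d.

Linear multicommodity problems correspond to the simplest cost curves.

**Corollary 5C.** *Consider a directed network with $n$ links and $r$ connected origin-destination pairs, with integer capacities, demands and weights in $[1,U]$. The concurrent flow problem and the maximum weighted multicommodity flow problem can each be solved within a factor $1+O(\varepsilon)$ by*

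$$O\big(r\varepsilon^{-1}\ln^{10}(nrU/\varepsilon)\big)$$

*single-commodity linear minimum-cost flow computations, each on $O(n\ln(nrU/\varepsilon))$ arcs.*

*Proof.* Let $u_k$ denote the capacities, and take $\delta=\varepsilon/(nU)$.

The concurrent flow problem is equivalent to finding the least $\lambda^*$ for which the demands can be routed with $x_k\le\lambda^*u_k$. This number lies between $1/(nU)$ and $rU$. For a trial value $\lambda$ in that range, let $c_k$ be $0$ up to $\lambda u_k$ and $\infty$ beyond. The method always halts after the same number of calls, with flows that meet the demands. If $\lambda\ge\lambda^*$, then (H) holds, and (II) gives

$$(1-\varepsilon)x_k\le(1+\varepsilon)\lambda u_k.$$

This inequality can be checked. Bisection on a geometric grid of ratio $1+\varepsilon$ finds a successful $\lambda\le(1+\varepsilon)\lambda^*$ in $O(\ell)$ trials.

For the maximum flow problem with weights $w_i$, use these costs with $\lambda=1$. Put $f_i=w_i(nU-d_i)$ on flows of value $d_i\ge0$ with $0\le z_{ik}\le U$. The zero flow verifies (H), with $nU^2$ in place of $U$. Compare each best response with an optimal flow divided by $1+\varepsilon$. If that optimal flow has totals $\tilde x$ and value $\mathrm{OPT}\ge1$, then

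$$\sum_iw_id_i\ge\frac{\mathrm{OPT}}{1+\varepsilon}+\sum_ky_k(x_k-\tilde x_k)\ge\frac{\mathrm{OPT}}{1+\varepsilon}-nU\delta .$$

The last inequality holds because $y_k>\delta$ implies $x_k>u_k\ge\tilde x_k$, by (II). Multiplying the computed flow by $(1-\varepsilon)/(1+\varepsilon)$ makes it feasible. q.e.d.

We have not tried to reduce the constants or the power of $\ell$, and we make no claim about practical speed. The commodities in a sweep are treated in succession, and we do not know whether the same bound holds when they respond simultaneously. Theorem 6 also leaves open whether methods that combine information across links can use substantially fewer calls.
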